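# Byzantine-Resilient Gradient Coding over Networks: Erasure Capacity and the Price of Lying Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main node that recomputes $\lfloor s/u\rfloor$ partial gradients can tolerate $s$ malicious workers with replication $s+u$, provided that every worker talks to it directly. We study the problem on arbitrary directed acyclic networks, with arbitrary data assignments and a reliable broadcast from the main node. If the min-cut is $s+u$ and $s$ links are corrupted per round, a deterministic scheme recovers the sum of $p$ gradients of dimension $d$ with $d/u+O(\log p)$ symbols per link and $\lfloor s/u\rfloor$ local computations. If $s$ nodes are malicious, a randomized scheme with arbitrarily small error attains, as $d\to\infty$, the rate for $s$ crashed nodes. When the samples are assigned in large batches, both rates and the count $\lfloor s/u\rfloor$ are optimal on every network. Malicious relays, however, need more local computations. Over networks in which every sample has $s+u$ disjoint routes of at most $h$ hops, the worst-case number is $\Theta(s^h/u)$ for fixed $h,\varepsilon$ and $u\le s^{1-\varepsilon}$. It can be exponential in $s$ on deep networks. For two hops, it is bounded from both sides by the Ruzsa–Szemerédi function.

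## I. Introduction

Consider a main node that trains a model by gradient descent and delegates the partial gradients to workers. Gradient coding [1] survives $s$ silent workers if each sample is given to $s+1$ of them. Lies cost more: DRACO [2] needs replication $2s+1$. Hofmeister, Maßny, Yaakobi and Bitar [3], [4] showed that this difference disappears when the main node may question the workers and recompute a few partial gradients. For fractional repetition with replication $s+u$, the optimal number of such *local computations* is $\lfloor s/u\rfloor$.

Later work lifted the restriction on the assignment. Jain et al. [5] handle all regular assignments with $s+1-u$ local computations. Rajesh, Karamchandani and Prabhakaran [6] show that $\lfloor s/u\rfloor$ is optimal for balanced assignments with many tasks when all results are uploaded. Wüllner, Hofmeister and Maßny [7] reach this number with an overhead logarithmic in the dataset size. All these works use a star network. Their schemes rely on it, because a false message then has a known author who can be eliminated.

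Large systems aggregate gradients through relays [8], and a false message no longer has a known author. With min-cut $\lambda$ and $s$ corrupted links, one-way network codes achieve rate $\lambda-2s$, for messages [9] and for sums [10]. The erasure rate $\lambda-s$ is achievable for messages with a secret side channel and a small error probability [11]. Against malicious nodes, reliable transmission needs $2s+1$ disjoint paths [12], and optimal rates can require nonlinear codes [13].

In this work, we ask whether local computations turn errors into erasures on every network, and how many are needed. As in [3], only the main node computes locally, its requests reach everyone reliably, and there are no secret keys. For acyclic networks we prove the following.

1. **Corrupted links.** With min-cut $s+u$, rate $u$ is achievable with zero error and $\lfloor s/u\rfloor$ local computations, even if the corrupted links change in every round.
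2. **Malicious nodes.** Zero-error recovery is possible with $s+1$ disjoint routes per sample. With a small error probability, the rate for $s$ crashed nodes is achievable for arbitrary integer link capacities.
3. **The price of relays.** Against malicious nodes, with $s+u$ disjoint routes of at most $h$ hops, the worst-case number of local computations is $\Theta(s^h/u)$ for fixed $h,\varepsilon$ and $u\le s^{1-\varepsilon}$. Already for $h=2$, no function of $s/u$ bounds it.

The rates are asymptotic in the gradient dimension. They are optimal, as is the count in item 1, whenever every batch of identically assigned samples is larger than the number of local computations. The lower bounds in item 3 allow unlimited communication.

Several tools are borrowed. The match tree and symmetrization come from [3]. We use algebraic network codes [14] and rank-metric codes [15], [16]. Reducing many received words to a basis of their syndromes is the pseudo-basis technique of [17], [18]. We apply it level by level, in the spirit of the tree pruning in [19]. Amortizing failed attempts over blocks follows dispute control [20]. Our relay attack is a covering argument in the style of [21], and Appendix A adapts a construction of Alon, Moitra and Sudakov [22].

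## II. Problem Setting

We write $[a]=\{1,\dots,a\}$, take logarithms to base two, and let $\mathbb F$ be a finite field with $q$ elements. We consider one iteration of gradient descent with $p\ge2$ samples. The partial gradients $\mathbf g_1,\dots,\mathbf g_p\in\mathbb F^d$ are arbitrary, and the main node wants $\mathbf g=\sum_i\mathbf g_i$. Throughout, $s\ge1$ and $L=\lceil\log p\rceil$.

The network is a known directed acyclic multigraph $G$ on a node set $\mathcal V$ and the main node $\mathsf M$, which has no outgoing link. Parallel links model larger capacities. Sample $i$ is assigned to a nonempty set $\mathcal W_i\subseteq\mathcal V$ of *holders*, who know $\mathbf g_i$. Any node may hold samples and relay messages.

A *batch* is a maximal set of samples with the same holders. There are $\tau$ batches, and the smallest has $\mu$ samples. A *route* of a batch is a directed path from one of its holders to $\mathsf M$. We do not count $\mathsf M$ among the nodes of a route, so a route of $h$ hops has $h$ nodes.

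Two cut values describe the network.

- The *min-cut* $\lambda=\lambda(G)$ is the largest number such that every batch has $\lambda$ link-disjoint routes.
- The *crash value* is $R_s=\min_{\mathcal S\subseteq\mathcal V,\,|\mathcal S|\le s}\lambda(G-\mathcal S)$.

By Menger's theorem, $R_s\ge1$ if and only if every batch has $s+1$ node-disjoint routes.

## III. Byzantine-Resilient Gradient Coding over Networks

### A. How to Catch Liars from Hearsay?

We add a relay to the game of [3]. Dan wants the sum of two numbers that lie in sealed envelopes. Alice knows $g_1$, Carol knows $g_2$, and Bob knows both. Bob can speak only to Alice and Carol, who report to Dan. One of the three may lie.

**Example 1.** Alice reports that $g_1=1$ and that Bob says $(1,1)$. Carol reports that $g_2=0$ and that Bob says $(0,0)$. There are three explanations.

| Liar | $(g_1,g_2)$ | Sum |
|---|---|---|
| Alice | $(0,0)$ | $0$ |
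| Bob | $(1,0)$ | $1$ |
| Carol | $(1,1)$ | $2$ |

If Bob is the liar, either envelope alone leaves two possible sums. Dan must open both, whereas one suffices when Bob speaks to him directly.

The second envelope is needed because one liar can tell different stories to different neighbors. We will see that this effect multiplies along a route.

### B. The Framework

**Definition 1 (Scheme).** A scheme runs in rounds of three steps.

1. The main node publicly and reliably broadcasts a request, which fixes the number of symbols on each link in this round.
2. In topological order, each node sends symbols on its outgoing links. They may depend on its gradients, its coins, and everything it has received.
3. The main node may compute partial gradients locally, one after another.

At the end, the main node outputs an estimate of $\mathbf g$. Missing symbols are read as zeros.

A *link adversary* replaces the contents of at most $s$ links in each round. It is *static* if these links never change, and *mobile* otherwise. A *node adversary* controls a fixed set $\mathcal S\subseteq\mathcal V$ of at most $s$ nodes. Both know all gradients and see all traffic, but cannot predict future coins.

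### C. Figures of Merit

A scheme is measured by its number $c$ of local computations, its error probability $\delta$, and its *load* $\ell$. The load is the largest total number of symbols on any one link, including the first round. All three are worst-case over gradients and adversaries. In bounds on $\ell$, constants in $O(\cdot)$ depend only on $G$.

**Definition 2.** For $u,h\ge1$, let $c_h(s,u)$ be the least $c$ with the following property. Whenever every batch has $s+u$ node-disjoint routes of at most $h$ hops, some zero-error scheme with $c$ local computations tolerates the node adversary. Load and rounds are unrestricted.

Our bounds on $c_h$ hold for every $\mathbb F$ and $d$. Some involve the Ruzsa–Szemerédi function $\mathrm{RS}(n,r)$, the largest number of edge-disjoint induced matchings of size $r$ in a graph on $n$ vertices.

## IV. Bounds and Code Constructions

We first describe two attacks and derive lower bounds on $\ell$ and $c$ (Theorems 1 and 2). We then construct schemes against links (Theorem 3) and nodes (Theorem 4). Their loads match the lower bounds up to terms that are $o(d)$ for fixed $p$ and $\delta$. Corollary 1 collects the resulting bounds on $c_h$.

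### A. Symmetrization Attacks

A *scenario* is a choice of gradients together with a strategy of the adversary.

**Lemma 1.** Consider scenarios $0,\dots,k$ with $k\ge1$. In scenario $0$ all gradients vanish. In scenario $j\ge1$ only $\mathbf g_{i_j}$ is nonzero, and the $i_j$ are distinct. Suppose that the messages reaching $\mathsf M$ are generated from its requests by the same random process in all scenarios. Then $c\ge(1-2\delta)k$.

*Proof.* In scenario $0$, some $\mathbf g_{i_j}$ is computed locally with probability at most $c/k$. Run scenarios $0$ and $j$ with the same coins. Unless that gradient is computed, the two outputs coincide, and one of them is wrong. Hence $1\le c/k+2\delta$. ∎

**Attack on links.** Let $\lambda=s+u$ with $u\ge1$, and let $k=\min\{\mu,\lfloor s/u\rfloor\}\ge1$. By Menger's theorem, some set $\mathcal A\subseteq\mathcal V$ contains all holders of some batch and has exactly $\lambda$ outgoing links. Split these links into groups $0,\dots,k$, each of size at least $u$. Choose $i_1,\dots,i_k$ in the batch.

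Imagine $k+1$ copies of $\mathcal A$, where copy $j$ runs honestly on the gradients of scenario $j$. Every copy receives the requests and all messages entering $\mathcal A$. The rest of the network holds only zero gradients, and on group $j$ it receives the messages of copy $j$.

In scenario $j$, the real nodes of $\mathcal A$ play copy $j$. A static adversary simulates the other copies and overwrites the at most $s$ outgoing links outside group $j$. Thus Lemma 1 applies.

**Attack on relays.** This attack is built from the following structure.

**Definition 3.** An *$(h,u,k)$-system* is a graph $H$ with vertex layers $V_1,\dots,V_h$ and edges directed from each layer to the next, together with *bundles* $\mathcal B_1,\dots,\mathcal B_k$. Each bundle consists of $u$ vertex-disjoint paths from $V_1$ to $V_h$, and $X_j$ denotes the vertex set of $\mathcal B_j$. We require that

1. no path belongs to two bundles, and
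2. every edge of $H$ with both ends in $X_j$ lies on a path of $\mathcal B_j$.

**Lemma 2.** Suppose that an $(h,u,k)$-system on at most $\rho=s+u$ vertices exists. Then there is a network with $|\mathcal V|\le2\rho$ on which every scheme against the node adversary has
$$c\ge(1-2\delta)(k-1).$$
In this network, each sample has exactly $\rho$ holders and $\rho$ node-disjoint routes of at most $h$ hops.

*Proof.* Assume $k\ge2$, and add isolated vertices until $H$ has $\rho$ vertices. Link every vertex of $V_h$ to $\mathsf M$. For every other vertex $v$, add a node $v^*$ and links $v\to v^*\to\mathsf M$. For $j\in[k]$ put
$$\mathcal S_j=(V(H)\setminus X_j)\cup\{v^*:v\in X_j\setminus V_h\},\qquad \mathcal W_j=\mathcal S_j\cup(X_j\cap V_1).$$
Then $|\mathcal S_j|=\rho-hu+(h-1)u=s$ and $|\mathcal W_j|=\rho$. Sample $j$ has the following $\rho$ disjoint routes:

- the $u$ paths of $\mathcal B_j$;
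- for each $v\in V(H)\setminus X_j$, the route $(v)$ if $v\in V_h$, and $(v,v^*)$ otherwise;
- the route $(v^*)$ for each $v^*\in\mathcal S_j$.

Starred nodes exist only if $h\ge2$, so every listed route has at most $h$ hops.

Let $\mathbf a_1=\mathbf 0$ and let $\mathbf a_2,\dots,\mathbf a_k$ be nonzero. In scenario $j$, the set $\mathcal S_j$ is malicious, $\mathbf g_j=\mathbf a_j$, and all other gradients vanish.

We define one virtual network that does not depend on $j$. It has a node $\langle Q\rangle$ for every directed path $Q$ of $H$ that ends in $V_h$, including single vertices. If $Q$ starts at $v$, then $\langle Q\rangle$ runs the honest program of $v$. On a link $w\to v$, it receives what $\langle wQ\rangle$ sends on that link. Its gradients are zero, except that $\mathbf g_j=\mathbf a_j$ if $Q\in\mathcal B_j$. By condition 1, there is at most one such $j$.

The virtual network also has a copy of each $v^*$, which holds zero gradients and receives zeros. All virtual nodes hear the requests. The main node receives the messages of the nodes $\langle v\rangle$, $v\in V_h$, and of the starred copies.

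It remains to realize this process in scenario $j$. The honest nodes are the vertices of $X_j$ and the nodes $v^*$ with $v\notin X_j$. An honest $v^*$ plays its virtual copy. An honest $v\in X_j$ plays $\langle Q_v\rangle$, where $Q_v$ is the part of its path in $\mathcal B_j$ from $v$ onward. Real and virtual gradients agree, because the only honest holders of sample $j$ are the first vertices of these paths.

The adversary simulates all other virtual nodes. On each link from a malicious node to an honest node or to $\mathsf M$, it delivers what the virtual network prescribes. No link $v\to v^*$ has two honest ends. By condition 2, any other link $w\to v$ between honest nodes lies on a path of $\mathcal B_j$. Hence $Q_w=wQ_v$, and this link also carries the prescribed message.

The main node therefore faces the virtual network in all $k$ scenarios. Lemma 1 applies, with scenario $1$ as the all-zero scenario. ∎

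**Remark 1.** For $h\ge2$, the attack does not need relays that hold data. Move the samples of each holder outside $V_1$ to a new worker linked only to that holder. The routes still have at most $h$ hops, and in scenario $j$ the new holders of sample $j$ feed only malicious nodes. For $h=2$, this gives an ordinary hierarchy of workers, relays and main node.

### B. Fundamental Limits

**Theorem 1 (Limits on every network).** Consider a scheme with $c<\mu$ and $\delta<1/2$.

(a) If it tolerates the static link adversary, then $u=\lambda-s\ge1$ and $\ell\ge d/u$. If also $\delta=0$, then $c\ge\lfloor s/u\rfloor$.

(b) If it tolerates the node adversary, then $R_s\ge1$ and $\ell\ge d/R_s$.

*Proof.* For (a), take a minimum cut separating the holders of some batch from $\mathsf M$, and let the adversary overwrite $\min\{s,\lambda\}$ of its links with zeros. For (b), take a set $\mathcal S$, a batch and a cut in $G-\mathcal S$ that attain $R_s$, and let $\mathcal S$ send only zeros. In these cases, $k=\max\{\lambda-s,0\}$ and $k=R_s$ cut links remain, respectively.

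Give $c+1$ samples of the batch independent uniform gradients, and set all other gradients to zero. Fix the coins so that the scheme succeeds on more than half of these inputs. By adding computations at the end, we may assume that exactly $c$ of the $c+1$ gradients are computed locally.

Record those $c$ values in order, together with the contents of the $k$ links, each padded to $\ell$ symbols. The record determines the execution on the main node's side of the cut, including the computed indices and the output. If the output is correct, the record determines the last gradient too. Therefore
$$q^{k\ell+cd}>\tfrac12q^{(c+1)d},$$
so $k\ell>d-1$, that is, $k\ell\ge d$. This proves the claims on $u$, $R_s$ and $\ell$.

For $\delta=0$, the attack on links gives $c\ge\min\{\mu,\lfloor s/u\rfloor\}$. Since $c<\mu$, we get $c\ge\lfloor s/u\rfloor$. ∎

The load bounds use only silent links and nodes, so they also hold for erasures and crashes.

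**Theorem 2 (Lower bounds for malicious relays).** Let $\rho=s+u$.

(a) $c_h(s,1)\ge\lfloor(s+1)/h\rfloor^h-1$.

(b) For fixed $h\ge2$ and $\varepsilon\in(0,1)$, we have $c_h(s,u)=\Omega(s^h/u)$ as $s\to\infty$, uniformly in $1\le u\le s^{1-\varepsilon}$.

(c) $c_2(s,u)\ge\mathrm{RS}(\lfloor\rho/2\rfloor,\lceil u/2\rceil)-1$.

Each bound holds on a network with $|\mathcal V|\le2\rho$. Allowing error probability $\delta$ weakens it only by the factor $1-2\delta$.

*Proof.* By Lemma 2, it suffices to construct systems.

(a) Take $h$ layers of $\lfloor(s+1)/h\rfloor$ vertices with all edges between consecutive layers. Make each path from $V_1$ to $V_h$ a bundle.

(b) The construction is in Appendix A.

(c) Take a graph attaining $\mathrm{RS}(\lfloor\rho/2\rfloor,\lceil u/2\rceil)$. Let $V_1$ and $V_2$ be copies of its vertex set, and join $x\in V_1$ to $y\in V_2$ if $xy$ is an edge. Each of the given matchings becomes an induced matching with $2\lceil u/2\rceil$ edges. Any $u$ of these form a bundle. ∎

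In particular, $h=\lfloor(s+1)/2\rfloor$ in (a) gives a network with $|\mathcal V|\le2s+2$ that needs at least $2^{\lfloor(s+1)/2\rfloor}-1$ local computations.

### C. Construction against Corrupted Links

**Theorem 3.** Let $\lambda=s+u$ with $u\ge1$. There is a deterministic zero-error scheme against the mobile link adversary with $L+2$ rounds,
$$c\le\lfloor s/u\rfloor\qquad\text{and}\qquad\ell\le d/u+O(\log p).$$

The scheme never identifies a corrupted link. It uses only the fact that the errors of one round lie in a space of dimension at most $s$.

We may assume that $q$ exceeds any given constant depending on $G$. Otherwise we group coordinates into symbols of an extension field, which affects only the $O(\cdot)$ terms.

**Lemma 3 (Adding in the network).** Let $\lambda\ge1$ and let $\mathbb K$ be a finite extension of $\mathbb F$. There are vectors $\mathbf f_e\in\mathbb F^\lambda$, one per link, with the following property. If the holders of each sample $i$ know a vector $\mathbf v_i\in\mathbb K^\lambda$, then one symbol of $\mathbb K$ per link lets $\mathsf M$ obtain
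$$\sum_i\mathbf v_i+\sum_e\epsilon_e\mathbf f_e .$$
Here $\epsilon_e\in\mathbb K$ is the difference between the symbols received and sent on $e$.

*Proof.* On an outgoing link $e$, a node sends $a_e+\sum_{e'}\beta_{e'e}y_{e'}$, where the $y_{e'}$ are its received symbols and $a_e$ is its own contribution. The main node forms $\sum_ey_e\mathbf t_e$ over its incoming links. The coefficients satisfy $\beta_{e'e}\in\mathbb F$ and $\mathbf t_e\in\mathbb F^\lambda$. As $G$ is acyclic, the result is $\sum_e(a_e+\epsilon_e)\mathbf f_e$, where $\mathbf f_e$ is polynomial in the coefficients.

For each batch, fix $\lambda$ link-disjoint routes with first links $e_1,\dots,e_\lambda$. The polynomial $\det(\mathbf f_{e_1},\dots,\mathbf f_{e_\lambda})$ is nonzero, because plain forwarding along these routes gives the identity matrix. There are at most $2^{|\mathcal V|}$ batches. For large $q$, one choice of coefficients therefore makes all these determinants nonzero.

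The holders of sample $i$ write $\mathbf v_i=\sum_ja_{i,j}\mathbf f_{e_j}$ in the basis of its batch. The tail of $e_j$ is a holder, and it adds $a_{i,j}$ to $a_{e_j}$. Then $\sum_ea_e\mathbf f_e=\sum_i\mathbf v_i$. ∎

Let $\mathbb K$ have degree $\lambda$ over $\mathbb F$, with basis $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_\lambda)$. Every $\mathbf y\in\mathbb K^\lambda$ is uniquely $\sum_j\gamma_j\mathbf y_j$ with $\mathbf y_j\in\mathbb F^\lambda$. Define $\operatorname{supp}\mathbf y$ as the $\mathbb F$-span of the $\mathbf y_j$. We use three elementary facts.

- $\operatorname{supp}(\mathbf y\pm\mathbf y')\subseteq\operatorname{supp}\mathbf y+\operatorname{supp}\mathbf y'$.
- For a subspace $U\subseteq\mathbb F^\lambda$, we have $\operatorname{supp}\mathbf y\subseteq U$ if and only if $\mathbf y$ lies in the $\mathbb K$-span $U_{\mathbb K}$ of $U$.
- $\dim\operatorname{supp}\mathbf y$ is the dimension of the $\mathbb F$-span of the entries of $\mathbf y$.

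In any one round, all errors in Lemma 3 lie in $U_{\mathbb K}$, where $U$ is spanned by the vectors $\mathbf f_e$ of the links corrupted in that round. Thus $\dim U\le s$.

Let $\boldsymbol\Gamma\in\mathbb K^{\lambda\times u}$ be the Gabidulin matrix with entries $\Gamma_{ab}=\gamma_a^{q^{b-1}}$. For $\mathbf x\ne\mathbf 0$, the entries of $\boldsymbol\Gamma\mathbf x$ span the image of the $\mathbb F$-linear map $z\mapsto\sum_bx_bz^{q^{b-1}}$. This map has at most $q^{u-1}$ roots, so its image has dimension at least $\lambda-u+1=s+1$. Hence
$$\boldsymbol\Gamma\mathbf x\in U_{\mathbb K}\ \text{ and }\ \dim U\le s\quad\Longrightarrow\quad\mathbf x=\mathbf 0.\tag{1}$$

**Lemma 4 (Reduction to $s$ unknowns, cf. [17], [18]).** Suppose that $\mathsf M$ receives $\mathbf y_\alpha=\boldsymbol\Gamma\mathbf x_\alpha+\mathbf e_\alpha$ for $\alpha\in\mathcal L$, where all $\mathbf e_\alpha\in U_{\mathbb K}$ for an unknown $U$ with $\dim U\le s$. Then it can find $\mathcal J\subseteq\mathcal L$ with $|\mathcal J|\le s$ and express every $\mathbf x_\alpha$ as a known affine function of $(\mathbf x_\beta)_{\beta\in\mathcal J}$.

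*Proof.* Modulo the image of $\boldsymbol\Gamma$, we have $\mathbf y_\alpha\equiv\mathbf e_\alpha$. These classes therefore span a $\mathbb K$-space of dimension at most $s$. Let $\mathcal J$ index a basis among them. By Gaussian elimination, $\mathsf M$ finds $a_{\alpha\beta}$ and $\mathbf w_\alpha$ with
$$\mathbf y_\alpha-\sum_{\beta\in\mathcal J}a_{\alpha\beta}\mathbf y_\beta=\boldsymbol\Gamma\mathbf w_\alpha .$$
Then $\boldsymbol\Gamma(\mathbf w_\alpha-\mathbf x_\alpha+\sum_\beta a_{\alpha\beta}\mathbf x_\beta)\in U_{\mathbb K}$. By (1), $\mathbf x_\alpha=\mathbf w_\alpha+\sum_\beta a_{\alpha\beta}\mathbf x_\beta$. ∎

*Proof of Theorem 3.* Cut each gradient into $b=\lceil d/(u\lambda)\rceil$ blocks $\mathbf g_{i,\zeta}\in\mathbb K^u$. Fix a binary tree of depth $L$ whose leaves are the samples, and identify each tree node with its set $I$ of leaves. The *label* of a pair $(I,\zeta)$ is $\sum_{i\in I}\mathbf g_{i,\zeta}$. To *send* it, apply Lemma 3 with $\mathbf v_i=\boldsymbol\Gamma\mathbf g_{i,\zeta}$ for $i\in I$ and $\mathbf v_i=\mathbf 0$ otherwise.

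*Descent.* Let $\mathcal L_0=\{([p],\zeta):\zeta\in[b]\}$. In round $t=0,\dots,L$, the labels of $\mathcal L_t$ are sent, and Lemma 4 yields a set $\mathcal J_t$. Form $\mathcal L_{t+1}$ from $\mathcal J_t$ by replacing each inner tree node with its two children and keeping the leaves. Then $|\mathcal L_{t+1}|\le2s$.

The labels of $\mathcal L_{t+1}$ determine those of $\mathcal J_t$, and hence those of $\mathcal L_t$. This holds even though $U$ changes between rounds. So $\mathbf g$ is determined by the labels of $\mathcal J_L$, which consist of at most $su\lambda$ coordinates of individual partial gradients.

*Last round.* Each of these coordinates $x\in\mathbb F$ is sent by Lemma 3 as the vector $x\boldsymbol\gamma$. The main node receives $\mathbf y=x\boldsymbol\gamma+\mathbf e$ with $\operatorname{supp}\mathbf e\subseteq U$, for one space $U$ common to all coordinates.

It processes the coordinates in turn and maintains a subspace $Z\subseteq U$, initially zero. If some $x'\in\mathbb F$ satisfies
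$$\dim\big(Z+\operatorname{supp}(\mathbf y-x'\boldsymbol\gamma)\big)<\dim Z+u,\tag{2}$$
it accepts $x'$. Otherwise it computes the partial gradient locally, learns $x$, and adds $\operatorname{supp}(\mathbf y-x\boldsymbol\gamma)$ to $Z$.

An accepted value is correct. Indeed, if $x'\neq x$, then
$$\mathbb F^\lambda=\operatorname{supp}\big((x-x')\boldsymbol\gamma\big)\subseteq U+\big(Z+\operatorname{supp}(\mathbf y-x'\boldsymbol\gamma)\big).$$
By (2) and $Z\subseteq U$, the right side has dimension at most $s+u-1<\lambda$, a contradiction.

A local computation occurs only if (2) fails for the true $x$, so it raises $\dim Z$ by at least $u$. Since $Z\subseteq U$, we get $c\le\lfloor s/u\rfloor$. Finally, the load is at most $\lambda(b+2sL+su\lambda)=d/u+O(\log p)$. ∎

### D. Construction against Malicious Nodes

A malicious node can place independent errors on all its outgoing links, so the dimension argument no longer applies. We count routes instead.

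**Theorem 4.** Suppose that every batch has $s+u$ node-disjoint routes of at most $h$ hops, where $u\ge1$. Put
$$C=\min\left\{\tau\left\lfloor\frac su\right\rfloor,\ \left\lfloor\frac1u\binom{s+u+h-1}{h}\right\rfloor-1\right\}.$$
The following schemes tolerate the node adversary with $c\le C$.

(a) A deterministic zero-error scheme with $\ell\le\tau\big(d+s(L+1)\big)$.

(b) For every $\delta\in(0,1/2)$, a randomized scheme with error probability at most $\delta$ and
$$\ell\le d/R_s+O\big(\sqrt d\,\log(dp/\delta)\big).$$

Fix $s+u$ such routes for each batch. To *ask* a route means that its first node answers and the other nodes forward the answer. A route is *clean* if it avoids the malicious set $\mathcal S$. Clean routes answer correctly, and every batch has at least $u$ of them.

We need the skew Bollobás inequality [23]. Let $A_1,\dots,A_m$ be sets of size at most $a$ and $B_1,\dots,B_m$ sets of size at most $b$. If $A_i\cap B_i=\emptyset$ for all $i$, and $A_i\cap B_j\ne\emptyset$ for all $i<j$, then $m\le\binom{a+b}{a}$.

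**Lemma 5 (Simulating local computations).** The main node can learn any adaptively chosen sequence of values $\varphi(\mathbf g_i)$, where each $\varphi$ maps $\mathbb F^d$ to $\mathbb F$, with at most $C$ local computations in total. Each value costs at most one symbol per link.

*Proof.* The main node keeps a list of *marked* routes, none of which is clean. To learn $\varphi(\mathbf g_i)$, it asks the $s+u$ routes of the batch of $i$. Call $x$ *plausible* if some set of at most $s$ nodes meets every marked route and every asked route whose answer differs from $x$. The true value is plausible, with witness $\mathcal S$. If only one value is plausible, the main node accepts it.

Otherwise it computes $\mathbf g_i$ locally. Let this be the $j$-th local computation. Choose a false plausible value $x$ and a witness $\mathcal T_j$ for it. At least $u$ of the asked routes avoid $\mathcal T_j$. They all answered $x$, so none is clean. Mark $u$ of them and call this set $\mathcal B_j$. By construction,
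$$\mathcal T_j\text{ meets every route of }\mathcal B_1,\dots,\mathcal B_{j-1}\text{ and no route of }\mathcal B_j.\tag{3}$$

By (3), no route is marked twice. Each batch has at most $s$ routes that are not clean, so $c\le\tau\lfloor s/u\rfloor$.

For the second bound, let $\mathcal T_{c+1}=\mathcal S$, and let $\mathcal B_{c+1}$ consist of $u$ clean routes of one batch. Then (3) also holds for $j=c+1$. Let $A_{j,1},\dots,A_{j,u}$ be the node sets of the routes in $\mathcal B_j$. Let $B_{j,t}$ consist of $\mathcal T_j$ and one node from each of $A_{j,1},\dots,A_{j,t-1}$. In lexicographic order, these pairs satisfy the skew Bollobás conditions with $a=h$ and $b=s+u-1$. Hence $(c+1)u\le\binom{s+u+h-1}{h}$. ∎

*Proof of Theorem 4(a).* For each batch, we run the tournament of [3] with routes in place of workers. Ask every route for the sum over the batch.

While two remaining routes disagree in some coordinate, ask both for that coordinate of the sum over the first half of the samples. Infer their claims for the second half, and recurse into a half on which they disagree. After at most $L$ steps, they claim different values for a coordinate of one partial gradient. Obtain the true value from Lemma 5, and discard a route whose claim is false.

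A clean route is never discarded. After at most $s$ matches, all remaining routes therefore agree on the correct sum. The routes of a batch are disjoint, so each batch adds at most $d+s(L+1)$ to the load. All matches share one list of marked routes, which gives $c\le C$. ∎

*Proof of Theorem 4(b).* Cut each gradient into $b=\lceil\sqrt d\rceil$ blocks of length $b$. Let $N$ be the number of sets of at most $s$ nodes, and list them in any order. Let $\mathbb K'$ be an extension of $\mathbb F$ of the least degree $m$ with $q^m\ge Nb/\delta$.

The main node keeps a guess $\mathcal T$, initially the first set on the list. It handles the blocks one at a time by *attempts* of three steps.

1. The nodes outside $\mathcal T$ ignore $\mathcal T$ and add up the block by Lemma 3, applied to $G-\mathcal T$ with $\mathbb K=\mathbb F$. This takes at most $\lceil b/R_s\rceil$ symbols per link and delivers a candidate $\mathbf z\in\mathbb F^b$.
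2. The main node then broadcasts a uniform $a\in\mathbb K'$, which defines the $\mathbb F$-linear map $\psi(\mathbf x)=\sum_jx_ja^{j-1}$ into $\mathbb K'\cong\mathbb F^m$. It runs scheme (a) on the images of the current blocks under $\psi$. This yields the image of the true block sum without error.
3. If that image equals $\psi(\mathbf z)$, it accepts $\mathbf z$. Otherwise it moves to the next guess and repeats the block.

The guess and the marked routes carry over between attempts. Hence $c\le C$ by Lemma 5.

The guess $\mathcal T=\mathcal S$ always gives a correct candidate and is never abandoned. So there are fewer than $N$ rejections and fewer than $b+N$ attempts.

A wrong candidate is fixed before $a$ is drawn. It passes only if $a$ is a root of a nonzero polynomial of degree less than $b$, which has probability less than $b/q^m$. The first wrong candidate to pass must be among the first $N$ wrong candidates. The error probability is thus at most $Nb/q^m\le\delta$. Finally,
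$$\ell\le(b+N)\Big(\frac b{R_s}+1+\tau\big(m+s(L+1)\big)\Big)=\frac d{R_s}+O\big(\sqrt d\,\log(dp/\delta)\big).\qquad∎$$

### E. Discussion

For $h=1$, Theorem 4 gives $c_1(s,u)\le\lfloor s/u\rfloor$. Lemma 2 with $\lfloor(s+u)/u\rfloor$ disjoint bundles gives equality, which recovers the law of [3], [6], [7]. With relays we obtain the following.

**Corollary 1 (The price of lying relays).**

(a) For fixed $h\ge2$ and $\varepsilon\in(0,1)$, we have $c_h(s,u)=\Theta(s^h/u)$ as $s\to\infty$, uniformly in $1\le u\le s^{1-\varepsilon}$.

(b) For all $s,u\ge1$, with $\rho=s+u$ and $r=\lceil u/2\rceil$,
$$\mathrm{RS}(\lfloor\rho/2\rfloor,r)-1\ \le\ c_2(s,u)\ \le\ 4\,\mathrm{RS}(256\rho^2,r^2).$$

(c) We have $c_2(s,\lceil\varepsilon s\rceil)\le s^{o(1)}$ for every fixed $\varepsilon>0$ if and only if $\mathrm{RS}(n,\lceil\varepsilon n\rceil)\le n^{o(1)}$ for every fixed $\varepsilon>0$.

*Proof.* Part (a) combines Theorems 2 and 4. The lower bound in (b) is Theorem 2(c), and the upper bound is proved in Appendix B.

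For (c), note that $\mathrm{RS}(n,r)$ is nondecreasing in $n$ and nonincreasing in $r$. With $s=2n$ and $u=\lceil\varepsilon s\rceil$, the lower bound in (b) gives $\mathrm{RS}(n,\lceil\varepsilon n\rceil)\le c_2(s,u)+1$. Conversely, if $u=\lceil\varepsilon s\rceil$, then $r^2/(256\rho^2)$ is at least a positive constant depending on $\varepsilon$, and the upper bound in (b) applies. ∎

Fischer et al. [26] proved that $\mathrm{RS}(n,\lceil\varepsilon n\rceil)\ge n^{\Omega(1/\log\log n)}$ for small fixed $\varepsilon$. At replication $(1+\varepsilon)s$, one layer of relays can therefore force $s^{\Omega(1/\log\log s)}$ local computations. A star needs at most $1/\varepsilon$.

On a star, a malicious worker is a corrupted link. Theorem 3 then combines $\lfloor s/u\rfloor$ local computations with the upload $d/u$ of communication-efficient gradient codes [27], up to an additive $O(\log p)$. This combination is listed as future work in [7].

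Scheme (a) of Theorem 4 needs neither acyclicity nor a broadcast when links are bidirectional, since each request can travel backward along the route being asked. Every node can then act as a main node. In a synchronous $(s+1)$-connected graph with replication $s+1$, Menger's theorem supplies the routes, and every honest node obtains $\mathbf g$ with at most $\tau s$ additional gradient computations.

Theorem 2 concerns worst-case networks with many batches. Assignments with few batches never need more than $\tau\lfloor s/u\rfloor$ local computations. We have not optimized running time or lower-order terms. In particular, Lemma 5 solves hitting-set problems, and the constant in Theorem 4(b) grows with $N$.

## V. Conclusion

On every acyclic network with a reliable broadcast from the main node, local computations let the main node recover the gradient at the asymptotic rate for erasures or crashes. Against corrupted links this holds with zero error and $\lfloor s/u\rfloor$ local computations. Against malicious nodes it holds with arbitrarily small error, and the worst-case number of local computations is $\Theta(s^h/u)$ for fixed $h,\varepsilon$ and $u\le s^{1-\varepsilon}$.

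We leave open whether the rate $R_s$ is achievable against malicious nodes with zero error. It is also open how far the cost falls, at the same load, if relays may compute locally too.

## References

[1] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[2] L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, "DRACO: Byzantine-resilient distributed training via redundant gradients," *ICML*, 2018.

[3] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Trading communication for computation in Byzantine-resilient gradient coding," *IEEE ISIT*, 2023.

[4] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," *IEEE Trans. Inf. Theory*, 2025.

[5] S. Jain, L. Maßny, C. Hofmeister, E. Yaakobi, and R. Bitar, "Interactive Byzantine-resilient gradient coding for general data assignments," *IEEE ISIT*, 2024.

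[6] A. Rajesh, N. Karamchandani, and V. M. Prabhakaran, "Byzantine-resilient distributed computation via task replication and local computations," *IEEE ITW*, 2025.

[7] A. Wüllner, C. Hofmeister, and L. Maßny, "A unifying perspective on Byzantine-resilient gradient coding," arXiv:2612.48108.

[8] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "CodedReduce: A fast and robust framework for gradient aggregation in distributed learning," *IEEE/ACM Trans. Netw.*, 2022.

[9] R. W. Yeung and N. Cai, "Network error correction," Parts I and II, *Commun. Inf. Syst.*, 2006.

[10] H. Wei, M. Xu, and G. Ge, "Linear network coding for robust function computation and its applications in distributed computing," preprint, 2024.

[11] S. Jaggi, M. Langberg, S. Katti, T. Ho, D. Katabi, M. Médard, and M. Effros, "Resilient network coding in the presence of Byzantine adversaries," *IEEE Trans. Inf. Theory*, 2008.

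[12] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, 1982.

[13] O. Kosut, L. Tong, and D. Tse, "Polytope codes against adversaries in networks," *IEEE Trans. Inf. Theory*, 2014.

[14] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, 2003.

[15] E. M. Gabidulin, "Theory of codes with maximum rank distance," *Probl. Inf. Transm.*, 1985.

[16] D. Silva, F. R. Kschischang, and R. Koetter, "A rank-metric approach to error control in random network coding," *IEEE Trans. Inf. Theory*, 2008.

[17] K. Kurosawa and K. Suzuki, "Truly efficient 2-round perfectly secure message transmission scheme," *EUROCRYPT*, 2008.

[18] G. Spini and G. Zémor, "Perfectly secure message transmission in two rounds," *TCC*, 2016.

[19] J.-Y. Cai and L. A. Hemachandra, "Enumerative counting is hard," *Inf. Comput.*, 1989.

[20] Z. Beerliová-Trubíniová and M. Hirt, "Efficient multi-party computation with dispute control," *TCC*, 2006.

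[21] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, 1986.

[22] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," *STOC*, 2012.

[23] P. Frankl, "An extremal problem for two families of sets," *European J. Combin.*, 1982.

[24] S. Behnezhad and A. Ghafari, "Fully dynamic matching and ordered Ruzsa–Szemerédi graphs," *FOCS*, 2024.

[25] K. Pratt, "A note on ordered Ruzsa–Szemerédi graphs," arXiv:2502.02455.

[26] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," *STOC*, 2002.

[27] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018.

## Appendix

### A. Proof of Theorem 2(b)

We extend the geometric construction of [22] from matchings to bundles of paths. Put $m=\lceil2^{2h/\varepsilon}\rceil$. Let $n$ be the largest integer with $hm^n\le\rho$, and let $N=m^n$. Then $N>\rho/(hm)$, and $n\to\infty$ as $s\to\infty$.

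*The graph.* Each layer is a copy of $[m]^n$. For independent uniform $\mathbf x,\mathbf y\in[m]^n$, let $\nu$ be the mean of $\|\mathbf x-\mathbf y\|^2$. The variance is at most $nm^4/4$. Put $\Delta=hm^2\sqrt n$. Join $\mathbf x$ to $\mathbf y$ in the next layer if
$$\big|\,\|\mathbf x-\mathbf y\|^2-\nu\,\big|\le\Delta .$$
By Chebyshev's inequality, a random pair is a non-edge with probability at most $1/(4h^2)$. By a union bound, there are at least $N^h/2$ paths from $V_1$ to $V_h$.

*Signatures.* An integer vector of squared norm at most $2\Delta$ has $\ell_1$-norm at most $2\Delta$. There are at most $(2n+1)^{2\Delta}=2^{o(n)}$ such vectors. We can therefore color $[m]^n$ greedily with $2^{o(n)}$ colors so that distinct points of one color have squared distance greater than $2\Delta$.

The *signature* of a path $(\mathbf x_1,\dots,\mathbf x_h)$ consists of

- the color of $\mathbf x_1$,
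- the steps $\mathbf a_t=\mathbf x_{t+1}-\mathbf x_t$ for $t<h$, and
- the inner products $\langle\mathbf x_1,\mathbf a_t\rangle$ for $t<h$.

For large $s$, the number of signatures is at most
$$2^{o(n)}(2m)^{n(h-1)}(2nm^2+1)^{h-1}\le N^{h-1}2^{hn}\le N^{h-1+\varepsilon/2}.$$

Take two distinct paths $(\mathbf x_t)$ and $(\mathbf x'_t)$ with the same signature. Then $\mathbf x'_t=\mathbf x_t+\mathbf w$ for all $t$, where $\|\mathbf w\|^2>2\Delta$ and $\mathbf w$ is orthogonal to every $\mathbf a_t$. The paths are thus vertex-disjoint. Moreover,
$$\|\mathbf x'_{t+1}-\mathbf x_t\|^2=\|\mathbf a_t\|^2+\|\mathbf w\|^2>\nu+\Delta,$$
and the same holds with the paths exchanged. So no edge joins the two paths.

*Bundles.* Split the paths of each signature into groups of $u$, discarding fewer than $u$ paths per signature. The groups satisfy Definition 3. Since $u\le(hmN)^{1-\varepsilon}$, only $O(N^{h-\varepsilon/2})$ paths are discarded, which is at most $N^h/4$ for large $s$. The number of bundles is therefore
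$$k\ge\frac{N^h}{4u}\ge\frac{\rho^h}{4(hm)^h\,u}=\Omega\!\left(\frac{s^h}{u}\right).\qquad∎$$

### B. Proof of the Upper Bound in Corollary 1(b)

Following [24], let $\mathrm{ORS}(n,r)$ be the greatest length of a sequence of edge-disjoint matchings of size $r$ on $n$ vertices in which no edge of an earlier matching has both ends among the vertices of a later one. Pratt [25, Lemma 2.1] proved that $\mathrm{RS}(n^k,r^k)\ge\mathrm{ORS}(n,r)^{k-1}/k$ for all $n,r,k$. With $k=2$, it suffices to show that scheme (a) of Theorem 4, for $h=2$, satisfies
$$c\le2\,\mathrm{ORS}(16\rho,r).$$

Consider the sequence $(\mathcal T_j,\mathcal B_j)_{j\le c}$ from Lemma 5. View each two-node route as an edge. Turn each one-node route into an edge by adding a new dummy vertex. Each $\mathcal B_j$ is now a matching of size $u$, with vertex set $X_j$, and (3) still holds.

Map all vertices independently and uniformly to $[16\rho]$ by a function $f$. Call an edge of $\mathcal B_j$ *good* if neither of its ends has the same image as another vertex of $\mathcal T_j\cup X_j$. This set has at most $s+2u\le2\rho$ elements, so an edge fails to be good with probability at most $1/4$.

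By Markov's inequality, $\mathcal B_j$ has at least $r=\lceil u/2\rceil$ good edges with probability at least $1/2$. Fix $f$ so that this happens for at least $c/2$ indices $j$. For each such index, keep the images of $r$ good edges.

The edges kept for index $j$ form a matching whose vertices avoid $f(\mathcal T_j)$. By (3), every edge kept for an earlier index has an end in $f(\mathcal T_j)$. The kept matchings are therefore edge-disjoint and satisfy the ordering condition. Hence $c/2\le\mathrm{ORS}(16\rho,r)$. ∎
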